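# Gainless Paths Without Uncrossing

Claude

*Autonomous unpublished manuscript*

## Abstract

Könemann and Pritchard proved that three values coincide for every Steiner tree instance, and more generally for nonnegative, nondecreasing hyperedge costs: (1) the optimum of the hypergraphic subtour LP; (2) the optimum of the partition LP; (3) the maximum cost of a gainless tree. Their proof uncrosses partitions in both the primal and the dual. We give a short proof that uses no uncrossing. We read a dual solution as a set function and list the terminals greedily, by least marginal value. Weighted by these marginals, the list is a gainless path whose cost equals the value of the dual solution. The only outside results needed for the equivalence are LP duality and the correctness of Kruskal's algorithm.

## 1 Introduction

In the Steiner tree problem we must connect a set $R$ of terminals as cheaply as possible, in a graph with nonnegative edge costs. Cutting a solution at its terminals leaves *full components*, which are trees whose terminals are exactly their leaves. For a set $K$ of at least two terminals, let $C_K$ be the least cost of a full component with leaf set $K$. Put $C_K=\infty$ if there is none, or if $|K|$ exceeds a chosen size limit. The task is then modelled as connecting $R$ by hyperedges $K$ of cost $C_K$.

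These costs are nonnegative. They are also *nondecreasing*, meaning that $C_J\le C_K$ whenever $J\subseteq K$ and $|J|\ge2$. Indeed, inside a full component on $K$, the smallest subtree containing $J$ is a full component on $J$.

Könemann and Pritchard [9] showed that for nonnegative, nondecreasing costs, the subtour LP, the partition LP and the maximum gainless tree all have the same value. For arbitrary costs, they showed that the subtour LP, the bounded partition LP and gainless trees with real weights still agree. For nonnegative costs, so do the unbounded partition LP and gainless trees with nonnegative weights. We reprove all of these statements in Theorem 4.2. The step that replaces uncrossing is Lemma 3.2, whose proof is a telescoping sum.

After reviewing earlier work, we define the LPs in Section 2. Section 3 converts trees into dual solutions and dual solutions into paths. Section 4 deduces the theorem, along with the sparsity of extreme points. Section 5 closes with a question.

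### 1.1 Relaxations and Earlier Proofs

The subtour LP is due to Warme [15] and was studied further by Polzin and Vahdati Daneshmand [12]. Könemann and Tan [10] introduced the partition LP, extending Chopra's spanning tree formulation [5]. Gainless trees come from Karpinski and Zelikovsky [8].

The proof in [9] rests on an uncrossing inequality for partitions. In the primal, it shows that tight partitions are closed under meet and join. Together with a procedure that repeatedly shrinks hyperedges, this equates the LPs. In the dual, it is combined with a lexicographic extremal choice to give an optimum supported on a chain, from which a tree is built. Chakrabarty, Könemann and Pritchard [4] give both the uncrossing proof of the LP equivalence and a second route, through a directed LP and hypergraph orientation results of Frank, Király and Király [7]. For gainless trees they refer to Pritchard's thesis [13]. Paschmanns and Traub [11, Theorem 1.5] recently proved a related reduction to instances in which a terminal spanning tree is optimal. Our comparison is with [4, 9]; we have not examined the proofs of the last two results.

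The proof below needs no partition lattice, shrinking procedure, extremal choice or orientation theorem. It keeps the easy parts of [9], which are reproved here: the monotonicity of $C$ above, and Lemmas 2.1 and 3.1. Lemma 3.1 goes back to [5, 10] and appears in integral form in [11, Lemma 3.6]. Its primal counterpart is the Bridge Lemma of Byrka et al. [3].

Our contribution is Lemma 3.2 and its use, through Lemma 4.1, to replace both uncrossing arguments. Its ingredients are classical. The selection rule is the one Queyranne [14] uses to minimize symmetric submodular functions, and telescoping marginals underlie Edmonds' greedy algorithm [6]. For graphs, Prim's order is known to arrange the components at every weight threshold as intervals (see, e.g., [1]). The closest statement we know is due to Bryant and Tupper [2, Theorems 12 and 13]. They show that a nondecreasing, intersecting submodular function vanishing on singletons dominates a "diversity of negative type" that agrees with it on a prescribed set. Here the function need not be monotone, and the minorant must come from a single spanning tree.

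## 2 Subtour and Partition Relaxations

Let $n=|R|\ge2$ and $\mathscr K=\{K\subseteq R:|K|\ge2\}$. From now on, $C:\mathscr K\to\mathbf R\cup\{\infty\}$ is arbitrary unless stated otherwise. If $C_K=\infty$, the variable $x_K$ is omitted. An infeasible minimization problem has value $\infty$.

Put $\rho(X)=\max\{|X|-1,0\}$. For a partition $\pi$ of $R$ and a nonempty $X\subseteq R$, put
$$\mathtt{rc}^\pi_X=|\{S\in\pi:S\cap X\ne\emptyset\}|-1 .$$
Thus $\mathtt{rc}^\pi_R=|\pi|-1$, and the partition $\pi^0$ into singletons has $\mathtt{rc}^{\pi^0}_X=\rho(X)$. Consider the constraints
$$\sum_K x_K\,\rho(K)=\rho(R), \tag{1}$$
$$\sum_K x_K\,\rho(K\cap S)\le\rho(S)\qquad\text{for all }S\subseteq R, \tag{2}$$
$$\sum_K x_K\,\mathtt{rc}^\pi_K\ge\mathtt{rc}^\pi_R\qquad\text{for all partitions }\pi\text{ of }R. \tag{3}$$
Each of the following programs minimizes $\sum_K C_Kx_K$ over $x\ge0$.

- The subtour LP $(\mathscr S')$ imposes (1) and (2).
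- The bounded partition LP $(\mathscr P')$ imposes (1) and (3).
- The partition LP $(\mathscr P)$ imposes only (3).

**Lemma 2.1** ([9]). *The programs $(\mathscr S')$ and $(\mathscr P')$ have the same feasible region.*

*Proof.* Let $x$ satisfy (1), and let $s(S)=\rho(S)-\sum_Kx_K\rho(K\cap S)$ be the slack in (2). For nonempty $X$ we have $\sum_{S\in\pi}\rho(X\cap S)=\rho(X)-\mathtt{rc}^\pi_X$, since each part $S$ meeting $X$ contributes $|X\cap S|-1$. Applying this to $R$ and to each $K$, and using (1), gives
$$\sum_{S\in\pi}s(S)=\sum_Kx_K\,\mathtt{rc}^\pi_K-\mathtt{rc}^\pi_R .$$
So (2) implies (3). Conversely, $s$ vanishes on sets of size at most one. Hence, for nonempty $S$, constraint (3) for the partition consisting of $S$ and singletons says that $s(S)\ge0$. □

## 3 Ordering the Terminals

In what follows, a *tree* is any tree $T$ with vertex set $R$ and real edge weights, and a *path* is such a tree that is a path. The edges and weights are chosen freely and need not come from the input graph. Let $c(T)$ be the total weight. For nonempty $X\subseteq R$, let $T/X$ be the multigraph obtained by identifying the vertices of $X$, and put
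$$\mathrm{drop}_T(X)=c(T)-\mathrm{mst}(T/X),$$
where $\mathrm{mst}$ denotes the minimum weight of a spanning tree. In particular, $\mathrm{drop}_T(R)=c(T)$.

For set functions, we write $f\le g$ if $f(K)\le g(K)$ for all $K\in\mathscr K$. A tree $T$ is *gainless* if $\mathrm{drop}_T\le C$. Let $t^{\mathscr K}$ be the supremum of $c(T)$ over gainless trees, and let $t^{\mathscr K}_+$ be the supremum over gainless trees with nonnegative weights.

### 3.1 Dual Solutions as Set Functions

Let $\mathscr F'$ be the family of functions on the nonempty subsets of $R$ that have the form
$$f(X)=\sum_\pi y^\pi\,\mathtt{rc}^\pi_X,\qquad y^\pi\ge0\text{ for all }\pi\ne\pi^0 .$$
Let $\mathscr F$ consist of those that have such a representation with $y^{\pi^0}\ge0$ as well. Constraint (1) is the equality form of (3) for $\pi^0$, so LP duality reads
$$\mathrm{opt}(\mathscr P')=\sup\{f(R):f\in\mathscr F',\ f\le C\}, \tag{4}$$
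$$\mathrm{opt}(\mathscr P)=\sup\{f(R):f\in\mathscr F,\ f\le C\}\qquad\text{if }C\ge0. \tag{5}$$
Both duals are feasible: take $f=-M\rho$ with $M$ large in (4), and $f=0$ in (5). Therefore the equations also hold when the primal is infeasible, and each supremum is attained when it is finite.

For nonempty $A$ and $v\notin A$, define the *marginal* $f(v\mid A)=f(A\cup\{v\})-f(A)$. Every $f\in\mathscr F'$ vanishes on singletons and satisfies
$$f(v\mid B)\le f(v\mid A)\qquad\text{whenever }\emptyset\ne A\subseteq B\text{ and }v\notin B. \tag{6}$$
To see this, note that the marginal of $\mathtt{rc}^\pi$ is $1$ if the part containing $v$ misses $A$, and $0$ otherwise. It can only decrease as $A$ grows. For $\pi^0$ it is always $1$, so the sign of $y^{\pi^0}$ does not affect (6). The same description shows that every $f\in\mathscr F$ has nonnegative marginals.

### 3.2 From Trees to Duals

**Lemma 3.1** ([5, 9, 10]). *Every tree $T$ has $\mathrm{drop}_T\in\mathscr F'$. If its weights are nonnegative, then $\mathrm{drop}_T\in\mathscr F$.*

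*Proof.* Let $a$ and $b$ be the least and greatest weights in $T$. Let $H$ be a connected multigraph with weights in $[a,b]$, and let $\kappa_H(\theta)$ be its number of components after the edges heavier than $\theta$ are deleted. Kruskal's algorithm selects exactly $\kappa_H(\theta)-1$ edges heavier than $\theta$, so
$$\mathrm{mst}(H)=a\,(|V(H)|-1)+\int_a^b(\kappa_H(\theta)-1)\,d\theta .$$
Let $\pi(\theta)$ be the partition of $R$ into the components counted by $\kappa_T(\theta)$. Passing from $T$ to $T/X$ lowers the number of vertices by $\mathtt{rc}^{\pi^0}_X$, and it lowers $\kappa(\theta)$ by $\mathtt{rc}^{\pi(\theta)}_X$. Hence
$$\mathrm{drop}_T(X)=a\,\mathtt{rc}^{\pi^0}_X+\int_a^b\mathtt{rc}^{\pi(\theta)}_X\,d\theta. \tag{7}$$
The integral is a nonnegative combination of the functions $\mathtt{rc}^\pi$, which proves both claims. □

### 3.3 From Duals to Paths

Drops are easy to compute when $T$ is a path. List a set $K\in\mathscr K$ as $u_0,\dots,u_q$ in path order. Call the subpath from $u_{j-1}$ to $u_j$ the $j$th *gap* of $K$, and let $m_j$ be the greatest weight in it. In $T/K$ the gaps become cycles (possibly loops) that share only the contracted vertex, and there are no other cycles. A minimum spanning tree omits one heaviest edge from each, so
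$$\mathrm{drop}_T(K)=m_1+\dots+m_q. \tag{8}$$

**Lemma 3.2** (Greedy path). *Let $f$ be a real function on the nonempty subsets of $R$ that vanishes on singletons and satisfies (6). Then there is a path $T$, each of whose weights is a marginal of $f$, such that $c(T)=f(R)$ and $\mathrm{drop}_T\le f$.*

*Proof.* Start at any terminal $v_1$. Given $V_i=\{v_1,\dots,v_i\}$ with $i<n$, choose $v_{i+1}\notin V_i$ to minimize $f(v_{i+1}\mid V_i)$, and give the edge $v_iv_{i+1}$ this minimum as its weight. The weights of the resulting path $T$ telescope to $f(R)$.

Let $K=\{u_0,\dots,u_q\}$ be listed in path order, and let $v_iv_{i+1}$ be a heaviest edge of its $j$th gap. Then $V_i$ contains $u_0,\dots,u_{j-1}$ but not $u_j$. By the greedy choice and then by (6),
$$m_j=f(v_{i+1}\mid V_i)\le f(u_j\mid V_i)\le f(u_j\mid\{u_0,\dots,u_{j-1}\}).$$
Sum over $j$. The left side gives $\mathrm{drop}_T(K)$ by (8), and the right side telescopes to $f(K)$. □

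**Example 3.3.** The partitions $\pi=\{\{1,2\},\{3,4\}\}$ and $\pi'=\{\{1,3\},\{2,4\}\}$ are used in [9] to show that replacing two partitions by their meet and join fails. For $f=\mathtt{rc}^\pi+\mathtt{rc}^{\pi'}$, one greedy path is $1,2,3,4$, with weights $1,1,0$. Its drop function is $\mathtt{rc}^\sigma$ for the single partition $\sigma=\{\{1\},\{2\},\{3,4\}\}$.

## 4 Applications of the Greedy Path

### 4.1 Equality of the Formulations

It remains to remove negative weights. This is the only step that uses the monotonicity of $C$.

**Lemma 4.1.** *Let $C$ be nonnegative and nondecreasing, and let $T$ be a gainless path. Then the path $T^+$ obtained by raising every negative weight to zero is also gainless.*

*Proof.* Take $K=\{u_0,\dots,u_q\}$ and its gap maxima $m_j$ in $T$ as in (8). Let $J$ consist of $u_0$ and those $u_j$ with $m_j>0$. If $J=\{u_0\}$, then $\mathrm{drop}_{T^+}(K)=0\le C_K$. Otherwise, the gap of $J$ ending at $u_j$ contains the $j$th gap of $K$, so its greatest weight is at least $m_j$. Using (8) twice,
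$$\mathrm{drop}_{T^+}(K)=\sum_{j:\,m_j>0}m_j\le\mathrm{drop}_T(J)\le C_J\le C_K.\qquad\square$$

**Theorem 4.2** (Könemann and Pritchard [9]). *Let $C:\mathscr K\to\mathbf R\cup\{\infty\}$.*

*(a) We have $\mathrm{opt}(\mathscr S')=\mathrm{opt}(\mathscr P')=t^{\mathscr K}$.*

*(b) If $C$ is nonnegative, then $\mathrm{opt}(\mathscr P)=t^{\mathscr K}_+$.*

*(c) If $C$ is nonnegative and nondecreasing, as in every Steiner tree instance, then*
$$\mathrm{opt}(\mathscr S')=\mathrm{opt}(\mathscr P')=\mathrm{opt}(\mathscr P)=t^{\mathscr K}=t^{\mathscr K}_+ .$$

*In each case, a supremum over gainless trees that is finite is attained by a path.*

*Proof.* (a) The first equality follows from Lemma 2.1. If $T$ is a gainless tree, then $\mathrm{drop}_T$ is feasible in (4) by Lemma 3.1, and its value is $c(T)$. If $f$ is feasible in (4), then Lemma 3.2 gives a path $T$ with $c(T)=f(R)$ and $\mathrm{drop}_T\le f\le C$. So gainless trees, feasible functions in (4) and gainless paths realize exactly the same values. This gives the second equality and the claim about attainment.

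(b) Repeat the argument with (5). Nonnegative weights give $\mathrm{drop}_T\in\mathscr F$. Conversely, any $f\in\mathscr F$ has nonnegative marginals, so its greedy path has nonnegative weights.

(c) By definition $t^{\mathscr K}_+\le t^{\mathscr K}$. By the proof of (a), $t^{\mathscr K}$ is the supremum of $c(T)$ over gainless paths $T$. For each of these, Lemma 4.1 gives $c(T)\le c(T^+)\le t^{\mathscr K}_+$. So $t^{\mathscr K}=t^{\mathscr K}_+$, and (a) and (b) finish the proof. □

In the numbering of [9], part (a) is Corollary 2.3 with Theorem 4.9, part (b) is Theorem 4.10, and part (c) contains Corollary 3.19. Their Theorem 3.18 follows too: under the hypothesis of (c), any optimum of $(\mathscr P')$ is an optimum of $(\mathscr P)$ that satisfies (1).

### 4.2 Chains and Extreme Points

Two further results obtained by uncrossing in [9] also follow from the greedy path. Neither is needed for Theorem 4.2. A *chain* is a family of partitions totally ordered by refinement.

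**Corollary 4.3** ([9]). *If $(\mathscr P)$ or $(\mathscr P')$ has a finite optimum, then its dual has an optimum supported on a chain of at most $n-1$ partitions.*

*Proof.* Apply Lemma 3.2 to the function $f$ of an optimal dual solution. As in the proof of Theorem 4.2, the coefficients in (7) for the resulting path form another optimal dual solution. It is supported on $\pi^0$ and the partitions $\pi(\theta)$ with $a\le\theta<b$. These form a chain, and each has between $2$ and $n$ parts. □

**Corollary 4.4** ([9]). *Every extreme point $x^*$ of the feasible region of $(\mathscr P)$ or $(\mathscr P')$ has at most $n-1$ nonzero coordinates.*

*Proof.* Let $Z$ be the support of $x^*$. Since $x^*$ is a vertex, the cost vectors for which it is optimal form a set with nonempty interior. Hence so do their restrictions to $Z$, as a subset of $\mathbf R^Z$. By Corollary 4.3 and complementary slackness, each restriction lies in the span of at most $n-1$ of the vectors $(\mathtt{rc}^\pi_K)_{K\in Z}$. There are finitely many such spans, so one of them is all of $\mathbf R^Z$. Thus $|Z|\le n-1$. □

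## 5 Future Work

Once the order of the terminals is fixed, (8) shows that finding the most expensive gainless path is a linear program in $n-1$ variables. By Theorem 4.2, the value of the subtour LP is the largest of these values over all orders. Lemma 3.2 finds a best order, but only when it is given an optimal dual solution. Can a nearly best order be found directly, for instance by local search, when full components have bounded size?
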